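\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}_{\{n\le K\}}}

\begin{document}
\title{The throughput value of alternating information\\ in an M/M/1 queue with strategic customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Dimitrakopoulos, Economou and Leonardos introduced an M/M/1 queue whose length is alternately shown and hidden for exponentially distributed periods. They found numerically that it can serve more customers than both the observable and the unobservable queue. We ask how much can be gained or lost in this model, and which switching rates are best. We prove that the equilibrium throughput always exceeds the smaller of the two classical throughputs and is at most $1+1/\sqrt5$ times the larger. With a fully refundable entrance fee the factor is $4/3$. Both constants are best possible. Unless the customers' reneging threshold exceeds their joining threshold by exactly one, we compute the supremum of the throughput over all switching rates and show that it is approached with infinitely short observable periods. In the excluded case this can fail, for every value of the joining threshold. Finally, suppose that the fee is fully refundable and that some customers would balk at the unobservable queue. Then periodic announcements, with a phase unknown to the customers, outperform every exponential alternation. Throughout, customers renege only when they see their positions.

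\section{Introduction}

The economic analysis of queues rests on two versions of the M/M/1 system. In the version of Naor \cite{Na}, customers see the queue before they decide to join. In that of Edelson and Hildebrand \cite{EH}, they do not. Neither version always attracts more customers: hiding the queue is better under light demand and showing it is better under heavy demand \cite{CF}.

Dimitrakopoulos, Economou and Leonardos \cite{DEL} proposed to use the two versions in turn. In their model, unobservable periods end at rate $\theta$ and observable periods end at rate $\zeta$, independently of the queue. An informed arrival accepts any position up to a threshold $n_e$. An uninformed arrival joins with some probability, and later reneges if she finds herself beyond a threshold $n_s\ge n_e$ that depends on the refund policy. The authors characterized the unique equilibrium of this form. They also observed that two earlier models arise as $\zeta\to\infty$: the Poisson announcements of Burnetas, Economou and Vasiliadis \cite{BEV}, and the mixed population of informed and uninformed customers of Hu, Li and Wang \cite{HLW}.

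\subsection{Motivation, objectives and contribution}

The experiments of \cite{DEL} suggest that a well-tuned alternation improves on the two classical queues, and also on the best instances of the two limiting models. They also show irregular dependence on the parameters, and the authors recommend examining each instance numerically. This leaves a basic design question open. What is alternation worth to an administrator who maximizes throughput, and does he ever need observable periods of positive length? We obtain the following answers.

\begin{itemize}
\item If $n_s\ne n_e+1$, the supremum of the equilibrium throughput over $(\theta,\zeta)$ is determined by one explicit decreasing function and is approached as $\zeta\to\infty$ (Theorem~\ref{thm:opt}). This covers full refunds and forbidden reneging, the settings in which \cite{DEL} makes its comparisons with \cite{BEV} and \cite{HLW}. In those settings, therefore, alternation cannot improve on the best throughput of the limiting model.
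\item The condition on the thresholds is needed. For every $n_e$ there are instances with $n_s=n_e+1$ in which finite switching rates do strictly better than every limit with $\zeta\to\infty$ (Theorem~\ref{thm:exc}).
\item For all rates and refunds, the throughput exceeds the smaller classical throughput (Theorem~\ref{thm:low}). It is at most $4/3$ times the larger one, except when $(n_e,n_s)=(1,2)$, where the factor is $1+1/\sqrt5$. Neither factor can be reduced (Theorem~\ref{thm:up}).
\item The optimal value is specific to exponential periods. Under a full refund, periodic announcements with a hidden phase exceed it whenever the unobservable queue loses customers (Theorem~\ref{thm:per}).
\end{itemize}

The main difficulty is that uninformed customers do not sample the time-average queue. If some of them balk, the queue can be shorter in unobservable than in observable periods, which makes joining more attractive. We show that when the throughput exceeds that of the observable queue, this advantage is outweighed by the congestion beyond $n_e$, provided that $n_s\ne n_e+1$. We make no claims about social welfare.

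\subsection{Literature review}

The observable and unobservable queues were compared by Hassin \cite{Ha} for profit and welfare, and by Chen and Frank \cite{CF} and Shone, Knight and Williams \cite{SKW} for throughput. Apart from \cite{DEL}, the closest papers are \cite{HLW} and \cite{BEV}. The first shows that the throughput can be unimodal in the fraction of informed customers, and the second that it can peak at a finite announcement rate. Each treats a one-parameter family. The link between the peak and the point at which all uninformed customers join appears in \cite{HLW} and, numerically, in \cite{DEL}. It suggests our candidate optimum. Our contribution is the comparison of this candidate with all finite switching rates, together with the uniform bounds.

Other authors let the information depend on the queue length. Lingenbrink and Iyer \cite{LI} found the optimal signal to arriving customers, and Che and Tercieux \cite{CT} also allow reneging and a choice of discipline. We borrow from these papers the idea of bounding performance through constraints on the stationary distribution. Anunrojwong, Iyer and Manshadi \cite{AIM} bound the welfare gain of signaling over full information for homogeneous customers. In our problem the switching does not depend on the queue, which restricts the attainable distributions.

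More recently, Avrachenkov and Yechiali \cite{AY} studied joining when the arrival and service rates alternate, rather than the information. Hassin and Ravner \cite{HR} showed that blocking arrivals for a fixed time after each admission gives a shorter queue than random admission at equal throughput. Theorem~\ref{thm:per} is a comparison of the same kind for the timing of announcements.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:benefit} derives the properties of its steady state that we need. Section~\ref{sec:opt} optimizes the switching rates. Section~\ref{sec:effects} contains the bounds and the periodic schedule, and Section~\ref{sec:end} concludes. One technical step is given in the Appendix.

\section{Model and strategies}\label{sec:model}

Customers arrive at rate $\lambda$ to a first-come-first-served M/M/1 queue with service rate $\mu$. Service is worth $R$, and time in the system costs $C$ per unit. There is an entrance fee $f_e$, a service fee $f_s$ and a refund $r\le f_e$ for reneging, where $r=-\infty$ forbids reneging. We choose units so that $\mu=C=1$, and put
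\[
\rho=\lambda,\qquad \nu=R-f_e-f_s>1,\qquad c=f_e-r\in[0,\infty].
\]
Unobservable and observable periods are exponential with rates $\theta,\zeta\in(0,\infty)$. We write $s=\theta+\zeta$, and $\gamma=\theta/s$ for the observable fraction of time. The two thresholds are
\[
K=n_e=\lfloor\nu\rfloor,\qquad M=n_s=\lfloor\nu+c\rfloor ,
\]
and $\varepsilon=\nu+c-M\in[0,1)$. If $c=\infty$, then $M=\infty$, the condition $n\le M$ is void, and terms with index $M$ are omitted.

We use the strategies of \cite{DEL}. An arrival in an observable period joins if she finds fewer than $K$ customers. An arrival in an unobservable period joins with probability $q$. When an observable period begins, the customers in positions beyond $M$ leave. Nobody reneges at any other time. By \cite[Theorem 3.1]{DEL}, an uninformed customer who joins behind $n$ others has expected net benefit
\begin{equation}\label{Un}
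U(n)=\begin{cases}\nu-1-n,& n<M,\\[2pt]
-c-\frac1\theta+\left(\varepsilon+\frac1\theta\right)(1+\theta)^{-(n+1-M)},& n\ge M.\end{cases}
\end{equation}
Let $\U=\U(q)$ be the steady-state mean of $U$ in unobservable periods. For $M=\infty$ the system is stable only if $\rho q(1-\gamma)<1$, and we put $\U=-\infty$ otherwise. By \cite[Proposition 4.3 and Theorem 4.1]{DEL}, $\U$ is strictly decreasing where it is finite, and the equilibrium joining probability $q_e$ is characterized by
\begin{equation}\label{eq}
q_e>0\ \Rightarrow\ \U(q_e)\ge0,\qquad q_e<1\ \Rightarrow\ \U(q_e)\le0 .
\end{equation}
The equilibrium rate of service completions is denoted by $\mu_e=\mu_e(\theta,\zeta)$.

Let $S_m=1+\rho+\dots+\rho^m$. The M/M/1/$m$ queue has throughput $T_m=1-1/S_m$, which increases to $T_\infty=\min(\rho,1)$. The equilibrium throughputs of the observable and unobservable queues are \cite{Na,EH}
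\[
\mu_o=T_K,\qquad \mu_u=\min(\rho,\,1-1/\nu).
\]

\section{Steady state and customer expected net benefit}\label{sec:benefit}

Fix $q$ such that the system is stable, and put $a=\rho q$. Let $(f_n)$ and $(g_n)$ be the steady-state distributions of the number of customers, given that the system is unobservable and observable, respectively. The unconditional distribution is $\pi_n=(1-\gamma)f_n+\gamma g_n$. Let $F_n,G_n,P_n$ be the probabilities of $\{n,n+1,\dots\}$ under $f,g,\pi$, and let $D_n=F_n-G_n$. Then $F_n=P_n+\gamma D_n$, and the throughput is $T=P_1=1-\pi_0$.

In each mode, balance the flows into and out of the set of states with at least $n$ customers. For $1\le n\le M$ this gives
\begin{align}
\theta D_n&=af_{n-1}-f_n,\label{dark}\\
\zeta D_n&=g_n-\rho g_{n-1}\ind.\label{light}
\end{align}
Since $(1-\gamma)\theta=\gamma\zeta$, it follows that
\begin{equation}\label{cut}
\pi_n=(1-\gamma)af_{n-1}+\gamma\rho g_{n-1}\ind,\qquad 1\le n\le M.
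\end{equation}
Beyond $M$ we have $g_n=0$ and, as in \cite[Section 3]{DEL},
\begin{equation}\label{tail}
f_{M+j}=f_Mz^j,\qquad\text{where } z\in[0,1) \text{ solves } \theta z=(a-z)(1-z).
\end{equation}
In particular $z\le a$. Hence $\pi_n\le\rho\pi_{n-1}$ for every $n\ge1$. The inequality is strict at $n=K+1$, so $T<T_\infty$. Note also that $D_n\ge0$ for $n>K$.

\begin{prop}\label{prop:U}
The expected net benefit of an uninformed customer who joins is
\begin{equation}\label{U}
\U=\nu-1-\sum_{n=1}^{M-1}F_n-(\varepsilon+\kappa)F_M,\qquad
\kappa=\frac za\Big(\frac1{1-z}-\varepsilon\Big),
\end{equation}
where $z/a$ means $1/(1+\theta)$ if $a=0$. Moreover, $\U\ge\nu-1-\sum_n nf_n$.
\end{prop}

\begin{proof}
By \eqref{tail}, $z/a=(1-z)/(1+\theta-z)$. This is also the mean of $(1+\theta)^{-j-1}$ under the weights $(1-z)z^j$, and $(1-z/a)/\theta=(z/a)/(1-z)$. So the mean of \eqref{Un} given $n\ge M$ is $-c-\kappa$. As $U(M-1)=\varepsilon-c$, summation by parts gives \eqref{U}. Finally, $z/a\le1$ implies $(\varepsilon+\kappa)F_M\le F_M/(1-z)=\sum_{n\ge M}F_n$.
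\end{proof}

We next describe the shape of the distributions. For $a>0$, let $0<\eta<\bar\eta$ be the roots of
\[
\chi(x)=x^2-(a+1+s)x+a(1+\zeta).
\]
Direct computation gives $\chi(1+\zeta)=-\theta(1+\zeta)$, $\chi(z)=\zeta(a-z)$, and the discriminant $(1+s-a)^2+4a\theta$. Therefore
\begin{equation}\label{roots}
\bar\eta-1>\zeta,\qquad \eta-z=\frac{\zeta(a-z)}{\bar\eta-z}>0,\qquad(\bar\eta-\eta)^2\ge4a\theta .
\end{equation}

\begin{prop}\label{prop:shape}
\textup{(i)} There is $h\ge0$ such that $f_n>hf_{n-1}$ for $1\le n\le K$ and $f_n\le hf_{n-1}$ for $n>K$.

\textup{(ii)} If $a>0$ and $K<n\le M$, then $\pi_n\le\eta\pi_{n-1}$ and $P_n\ge\pi_n\sum_{i=0}^{M-n}\eta^i$.
\end{prop}

\begin{proof}
If $a=0$, take $h=0$. Let $a>0$. The balance equation of the unobservable state $n\ge1$ is $(a+1+\theta)f_n=af_{n-1}+\theta g_n+f_{n+1}$. Eliminating $g_n$ by \eqref{dark} and \eqref{light} gives
\begin{equation}\label{rec}
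(a+1+s)f_n-f_{n+1}=a(1+\zeta)f_{n-1}+\theta\rho g_{n-1}\ind,\qquad1\le n\le M.
\end{equation}
Put $e_n=\eta f_{n-1}-f_n$. For $K<n\le M$, equation \eqref{rec} reads $e_{n+1}=\bar\eta e_n$. If $M<\infty$, then $e_{M+1}=(\eta-z)f_M>0$. If $M=\infty$, boundedness forces $e_n=0$ for $n>K$. In both cases $e_n\ge0$ for all $n>K$.

(i) Put $h_n=f_n/f_{n-1}$ and $h=h_{K+1}$. We have just shown that $h_n\le\eta$ for $n>K$. For $x\le\eta$ we have $\chi(x)\ge0$, that is, $(a+1+s-x)x\le a(1+\zeta)$. By \eqref{rec},
\[
(a+1+s-h_{n+1})h_n\ge a(1+\zeta),\qquad 1\le n\le M,
\]
strictly for $n\le K$. Taking $x=h_{n+1}$ shows that $h_n\ge h_{n+1}$ for $K<n\le M$. Since $h_n=z$ for $n>M$, we get $h_n\le h$ for all $n>K$. Taking $x=h$ shows that, for $n\le K$, $h_{n+1}\ge h$ implies $h_n>h$. Downward induction completes the proof.

(ii) Let $K\le n<M$. The left side of \eqref{rec} equals $\bar\eta f_n+e_{n+1}$. By \eqref{cut}, its right side is at most $(1+\zeta)\pi_n/(1-\gamma)$. Hence
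\[
\pi_{n+1}=(1-\gamma)af_n\le a(1+\zeta)\pi_n/\bar\eta=\eta\pi_n .
\]
For $K<n<M$ we have exactly $\pi_{n+1}=\eta\pi_n-(1-\gamma)ae_n$. This settles the case $M=\infty$. For $K<n\le M<\infty$ it gives
\[
\pi_n\sum_{i=0}^{M-n}\eta^i-\sum_{i=n}^M\pi_i
\le(1-\gamma)a\,e_{M+1}\sum_{k\ge0}\frac{1+\eta+\dots+\eta^k}{\bar\eta^{\,k+2}}
=(1-\gamma)f_M\,\frac{a(\eta-z)}{(\bar\eta-1)(\bar\eta-\eta)} .
\]
By \eqref{roots}, the last fraction is at most $a(a-z)/(\bar\eta-\eta)^2\le(a-z)/\theta=z/(1-z)$. The right side is thus at most $P_{M+1}$, as required.
\end{proof}

We measure the effect of uninformed customers who balk at short queues by
\[
\sigma=(\rho-a)\sum_{n=1}^Kf_{n-1}S_{K-n},\qquad 0\le\sigma\le(\rho-a)S_{K-1}.
\]
For $n\le K$, equation \eqref{cut} reads $\pi_n=\rho\pi_{n-1}-(1-\gamma)(\rho-a)f_{n-1}$. Solving and summing gives
\begin{equation}\label{sigma}
P_{K+1}=1-\pi_0S_K+(1-\gamma)\sigma .
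\end{equation}
Thus $T>T_K$ if and only if $P_{K+1}>(1-\gamma)\sigma$. The same quantity $\sigma$ limits how much shorter the queue can be in unobservable periods.

\begin{prop}\label{prop:modes}
We have $D_K\le D_{K+1}/\rho$. Moreover, there is $v>0$ such that
\[
\sum_{n=1}^KD_n\ge v(D_{K+1}-\sigma)\qquad\text{and}\qquad1-sv\ge\frac{\rho}{\rho+1+s}.
\]
\end{prop}

\begin{proof}
Adding \eqref{dark} and \eqref{light} gives, with $D_0=0$,
\begin{equation}\label{Deq}
(\rho+1+s)D_n-\rho D_{n-1}-D_{n+1}=-(\rho-a)f_{n-1},\qquad1\le n\le K.
\end{equation}
The matrix of this system is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. The sequence $\rho^{n-K-1}D_{K+1}$ is a supersolution, which proves the first claim.

Let $v_1,\dots,v_K$ solve the transposed system
\[
(\rho+1+s)v_n-v_{n-1}-\rho v_{n+1}=1,\qquad v_0=v_{K+1}=0,
\]
and put $v=v_K$. Comparison with the constants $0$ and $1/s$ gives $0<v_n\le1/s$. The equation at $n=K$ then gives $(\rho+1+s)v\le1+1/s$, which is the bound on $1-sv$. Since $sv_n\le1$, the equations also give $v_{n-1}-v_n\le\rho(v_n-v_{n+1})$. Hence $v_n-v_{n+1}\le\rho^{K-n}v$ and $v_n\le vS_{K-n}$. Multiplying \eqref{Deq} by $v_n$ and summing, we obtain
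\[
\sum_{n=1}^KD_n=vD_{K+1}-(\rho-a)\sum_{n=1}^Kf_{n-1}v_n\ge v(D_{K+1}-\sigma).\qedhere
\]
\end{proof}

\section{Comparison properties and optimal switching rates}\label{sec:opt}

For each $T\in[T_K,T_\infty)$ we define a reference distribution $\pi^T$ with throughput $T$. Put $\pi^T_0=1-T$ and
\[
\pi^T_n=\begin{cases}\rho\,\pi^T_{n-1},&1\le n\le K,\\ b\,\pi^T_{n-1},&K<n\le M,\\ w\,\pi^T_{n-1},&n>M.\end{cases}
\]
If $T\le T_M$, take $w=0$ and determine $b\in[0,\rho]$ by normalization. If $T>T_M$, take $b=\rho$ and determine $w\in(0,\min(\rho,1))$ by normalization. As we shall see, these are limits of the model with $q=1$ and $\zeta\to\infty$. The first kind corresponds to rapid alternation and the second to instantaneous announcements.

Let $P^T_n$ be the tails of $\pi^T$. In analogy with \eqref{U}, define
\begin{equation}\label{V}
V(T)=\nu-1-\sum_{n=1}^{M-1}P^T_n-(\varepsilon+\kappa^T)P^T_M,\qquad
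\kappa^T=\frac w\rho\Big(\frac1{1-w}-\varepsilon\Big).
\end{equation}
The parameters $b,w$ are continuous and nondecreasing in $T$, and so are $P^T_n$ and $\kappa^T$. The term $P_1^T=T$ has a negative coefficient, since $\varepsilon>0$ when $M=1$. Thus $V$ is continuous and strictly decreasing. Put
\[
T^*=\sup\big(\{T_K\}\cup\{T\in[T_K,T_\infty):V(T)\ge0\}\big).
\]

\begin{prop}\label{prop:main}
Let $M\ne K+1$. If a stable system with any $\theta,\zeta,q$ has throughput $T>T_K$, then $\U<V(T)$.
\end{prop}

\begin{proof}
By \eqref{sigma}, $P_{K+1}>0$, so $a>0$. We first show that
\begin{equation}\label{dom}
P_n\ge P^T_n\quad(n\le M),\qquad z\ge w,\qquad\kappa\ge\kappa^T .
\end{equation}
If $w>0$, then $\pi_n\le\pi_0\rho^n=\pi^T_n$ for $n\le M$, so $P_n\ge P^T_n$ for $n\le M+1$. Also
\[
\frac z{1-z}\ge\frac{P_{M+1}}{\pi_M}\ge\frac{P^T_{M+1}}{\pi^T_M}=\frac w{1-w},
\]
and \eqref{dom} follows because $a\le\rho$.

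If $w=0$, only the first inequality needs proof, and it holds for $n\le K+1$ as before. We apply Proposition~\ref{prop:shape}(ii). If $\eta\le b$, it gives $\pi_n\le\pi^T_n$ for all $n\le M$. If $\eta>b$, it gives $\pi_n/P_n\le\pi^T_n/P^T_n$ for $K<n\le M$. Either conclusion implies \eqref{dom}.

Next, put $A=\sum_{n=K+1}^MD_n$, so that $G_{K+1}=\zeta A$ by \eqref{light}. Then $P_{K+1}=G_{K+1}+(1-\gamma)D_{K+1}=(1-\gamma)(sA+D_{K+1})$. By \eqref{sigma},
\begin{equation}\label{range}
P_{K+1}-P^T_{K+1}=(1-\gamma)\sigma,\qquad0\le\sigma<sA+D_{K+1}.
\end{equation}

\emph{Case I: $M=K$.} Here $A=0$. Put $D=D_{K+1}=zF_K$. By \eqref{range} and Proposition~\ref{prop:modes}, $\sum_{n\le K}D_n\ge0$ and $D_K\le D/\rho$. Since $wP^T_K=P^T_{K+1}\le(1-\gamma)D$ and $w\le z$, we have
\[
\kappa F_K-\kappa^TP^T_K\ge\frac{\gamma D}\rho\Big(\frac1{1-z}-\varepsilon\Big).
\]
Using $F_n-P^T_n\ge\gamma D_n$, we conclude that
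\[
V(T)-\U\ge\gamma\Big[\sum_{n=1}^KD_n-(1-\varepsilon)D_K\Big]+\frac{\gamma D}\rho\Big(\frac1{1-z}-\varepsilon\Big)\ge\frac{\gamma D}\rho\cdot\frac z{1-z}>0 .
\]

\emph{Case II: $M\ge K+2$.} Since $F_M\ge P_M\ge P^T_M$ and $K+1\le M-1$, relations \eqref{dom} and \eqref{range} and Proposition~\ref{prop:modes} give
\[
V(T)-\U\ge(1-\gamma)\sigma+\gamma\sum_{n=1}^{M-1}D_n
\ge(1-\gamma)\sigma+\gamma\big[v(D_{K+1}-\sigma)+A-D_M\big].
\]
The last expression is affine in $\sigma$, so it suffices to check the two ends of the range in \eqref{range}. At $\sigma=0$ it is positive, because $A-D_M\ge D_{K+1}>0$. At $\sigma=sA+D_{K+1}$ it is at least
\begin{equation}\label{endpoint}
\gamma\big[(\zeta+1-sv)A-D_M\big].
\end{equation}
This is positive if $M=\infty$. If $M<\infty$, the balance equations of the observable states $M-1$ and $M$ are
\[
(1+\zeta)g_{M-1}=\zeta f_{M-1}+g_M,\qquad(1+\zeta)g_M=\frac{\zeta f_M}{1-z}.
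\]
Moreover, $\zeta af_{M-1}=\zeta f_M+\theta g_M$ by \eqref{dark} and \eqref{light}. Eliminating $f$ gives
\[
a(1+\zeta)g_{M-1}+z(1+\zeta)g_M=(a+1+s)g_M .
\]
Since $z\le a\le\rho$,
\[
\frac{D_M}A\le\frac{g_M}{g_{M-1}+g_M}\le\frac{(1+\zeta)\rho}{\rho+1+s}<\zeta+1-sv .
\]
So \eqref{endpoint} is positive in this case too.
\end{proof}

\begin{thm}\label{thm:opt}
For all parameters, $\sup_{\theta,\zeta}\mu_e\ge T^*$. If $n_s\ne n_e+1$, then
\[
\sup_{\theta,\zeta}\mu_e(\theta,\zeta)=T^* ,
\]
and the supremum is approached along a sequence with $\zeta\to\infty$. If in addition $T^*>\mu_o$, no finite pair $(\theta,\zeta)$ attains it.
\end{thm}

\begin{proof}
Let $M\ne K+1$ and $\mu_e>T_K$. Then $q_e>0$, so \eqref{eq} and Proposition~\ref{prop:main} give $V(\mu_e)>0$. Hence $\mu_e<T^*$.

We prove the lower bound for arbitrary $M$. If $T^*=T_K$, let $\zeta\to\infty$ and $\gamma\to1$. By \eqref{sigma}, $\pi_0S_K\le1+(1-\gamma)\rho S_{K-1}$, so $\liminf\mu_e\ge T_K$.

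Otherwise, fix $T\in(T_K,T^*)$ with $T\ne T_M$. Take $q=1$ and let $\zeta\to\infty$, keeping
\begin{equation}\label{design}
\gamma=1-\frac b\rho\quad\text{if }T<T_M,\qquad\qquad\theta=\frac{(\rho-w)(1-w)}w\quad\text{if }T>T_M .
\end{equation}
In both cases $(1-\gamma)\rho\to b$ and $z\to w$. By \eqref{light}, $|D_n|\le(1+\rho)/\zeta$ for $n\le M$, so $f_n-\pi_n\to0$ for $n<M$. Then \eqref{cut} gives $\pi_n=\rho\pi_{n-1}$ for $n\le K$, and $\pi_n-b\pi_{n-1}\to0$ for $K<n\le M$.

It remains to control the tail. If $M<\infty$, the mass beyond $M$ vanishes in the first case. In the second case $\gamma\to0$, and the tail of $f$ from $M$ on is geometric with ratio $w$. If $M=\infty$, the system is stable because $b<1$, and $\pi$ is geometric beyond $K$ with ratio $\eta\to b$.

Thus $\pi\to\pi^T$ and $\U(1)\to V(T)>0$. Eventually $q_e=1$, and so $\mu_e\to T$. Now let $T\uparrow T^*$.
\end{proof}

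\begin{cor}\label{cor:when}
Let $n_s\ne n_e+1$. Some pair $(\theta,\zeta)$ gives $\mu_e>\max(\mu_o,\mu_u)$ if and only if
\[
\rho>1-\frac1\nu\qquad\text{and}\qquad\sum_{n=0}^{K-1}(\nu-1-n)\rho^n>\min(c,\,K+1-\nu)\,\rho^K .
\]
\end{cor}

\begin{proof}
The second inequality says that $V(T_K)>0$, that is, $T^*>\mu_o$. If the first fails, then $\mu_u=\rho$ cannot be exceeded. Suppose that both hold and that $T=1-1/\nu\ge T_K$. The distribution $\pi^T$ is log-concave and not geometric. Hence its hazard rate is nondecreasing and not constant, and its mean is less than $T/(1-T)=\nu-1$. As in Proposition~\ref{prop:U}, $V(T)\ge\nu-1-\sum_n n\pi^T_n>0$. So $T^*>\mu_u$.
\end{proof}

For the two extreme refund policies, the equation $V(T)=0$ is quadratic. In both, $\pi^T$ is geometric from $K$ on, with ratio $1-1/y$, say. From \eqref{V}, $\rho V(T)=\nu T-\sum_n n\pi^T_n$ if $c=0$, and $V(T)=\nu-1-\sum_n n\pi^T_n$ if $c=\infty$. For $\rho>1-1/\nu$ we obtain
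\begin{equation}\label{closed}
T^*=1-\frac1{S_{K-1}+\rho^K\max(y,1)},
\end{equation}
where $y$ is the positive root of
\begin{align*}
y^2-(\nu-K+1)y&=\sum_{n=1}^{K-1}(\nu-n)\rho^{n-K}&&\text{if }c=0,\\
y^2-(\nu-K)y&=\sum_{n=0}^{K-1}(\nu-1-n)\rho^{n-K}&&\text{if }c=\infty .
\end{align*}
For $c=\infty$ this is the best throughput in the model of \cite{HLW}. For $c=0$ we have $T_K<T^*<T_\infty$, and the optimal announcement rate is given by \eqref{design} with $w=1-1/y$. Table~\ref{tab} evaluates these formulas for the experiment in \cite[Section 5.2]{DEL}.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
$\lambda$&$\mu_u$&$\mu_o$&$\sup_{\theta,\zeta}\mu_e$&optimal $\theta$ (as $\zeta\to\infty$)\\
\midrule
7&6&5.947&6.494&0.557\\
10&6&7.025&7.321&3.58\\
40&6&7.990&7.991&157\\
\bottomrule
\end{tabular}
\caption{Optimal design for $\mu=8$, $R=5$, $C=10$ and $f_e=f_s=r=0$, in the original units.}\label{tab}
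\end{table}

We now show that the case $n_s=n_e+1$ is a true exception.

\begin{thm}\label{thm:exc}
Given any $\nu>1$, let $c=K+1-\nu$, so that $n_s=n_e+1$. Let $\rho$ be the positive root of $\sum_{n=0}^K(\nu-1-n)\rho^n=0$. Then $\sup_{\theta,\zeta}\mu_e>T^*=\mu_o$, whereas
\[
\mu_e(\theta,\zeta)\le\mu_o+\frac{K(1+\rho)}\zeta\qquad\text{for all }\theta,\zeta .
\]
\end{thm}

\begin{proof}
Let $\pi^o_n=\rho^n/S_K$, $0\le n\le K$, with tails $P^o_n$. The choice of $\rho$ means that $\sum_{n=1}^KP^o_n=\nu-1$. So $V(T_K)=0$ and $T^*=T_K$.

Suppose that $\mu_e>T_K$. Then $\pi_n\le\pi_0\rho^n$ gives $P_n\ge P^o_n$ for all $n$. By \eqref{eq}, \eqref{U} and \eqref{light},
\[
0\le\U\le\sum_{n=1}^K(P^o_n-P_n-\gamma D_n)\le T_K-\mu_e+\frac{K(1+\rho)}\zeta .
\]
This is the stated upper bound.

For the strict inequality, choose $a_0<\rho$ with $a_0\pi^o_K>(\rho-a_0)S_{K-1}$. Put $\zeta=1/\theta$ and let $\theta\to\infty$. The following estimates are uniform in $a\in[a_0,\rho]$. By \eqref{dark}, $D_n=O(1/\theta)$ for $n\le K+1$. Then \eqref{light} gives $g=\pi^o+O(\theta^{-2})$. Hence $f_n=\pi^o_n+O(1/\theta)$ for $n\le K$, and $F_{K+1}=O(1/\theta)$. Here $\varepsilon=0$ and $\kappa=1/(1+\theta-z)\le1/\theta$. Using \eqref{dark} once more,
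\[
\U=-\sum_{n=1}^KD_n+O(\theta^{-2})=\frac{(\rho-a)(1-\pi^o_K)}\theta+O(\theta^{-2}).
\]
For large $\theta$ this is positive at $a=a_0$, so the equilibrium has $a\ge a_0$. In equilibrium, therefore, $P_{K+1}\ge(1-\gamma)af_K>(1-\gamma)\sigma$ for large $\theta$. By \eqref{sigma}, $\mu_e>T_K$.
\end{proof}

The improving design in this proof keeps the queue visible almost all the time and hides it for brief, rare periods. It is the opposite of an announcement system.

\section{Effects of the alternating structure: Uniform bounds}\label{sec:effects}

\subsection{Possible loss of throughput}

\begin{thm}\label{thm:low}
For all $\rho,\nu,c,\theta,\zeta$, we have $\mu_e>\min(\mu_o,\mu_u)$. In particular, if $\mu_o=\mu_u$, every alternation is strictly better than both classical queues.
\end{thm}

\begin{proof}
If $q_e=1$, then $\sigma=0$ and \eqref{sigma} gives $\mu_e>\mu_o$. Let $q_e<1$. By \eqref{eq} and Proposition~\ref{prop:U}, the mean $m=\sum_nnf_n$ is at least $\nu-1$.

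\emph{Case I: $D_1>0$.} By \eqref{Deq}, $D_{n+1}-D_n\ge\rho(D_n-D_{n-1})+sD_n$ for $1\le n\le K$. So $D_1,\dots,D_K$ are positive, and \eqref{light} gives $g_n>\rho g_{n-1}$ for these $n$. Hence $g_0<1/S_K$. Since $f_0=g_0-D_1$, also $\pi_0<1/S_K$, which means that $\mu_e>\mu_o$.

\emph{Case II: $D_1\le0$.} Now $\pi_0\le f_0$, so it suffices to show that $f_0<1/\nu$. Take $h$ from Proposition~\ref{prop:shape}(i). If $h\ge1$, then $f_0\le1/(K+1)<1/\nu$. Let $h<1$. Since $K\le\nu<K+1$, every term of the following sum is nonnegative, and the first is positive:
\[
0<\sum_{n\ge1}(\nu-n)(f_n-hf_{n-1})=1-\nu f_0+(1-h)(\nu-1-m)\le1-\nu f_0 .
\]
Thus $\mu_e>1-1/\nu\ge\mu_u$.
\end{proof}

\subsection{Possible gain of throughput}

\begin{thm}\label{thm:up}
For all $\rho,\nu,c,\theta,\zeta$,
\[
\frac{\mu_e}{\max(\mu_o,\mu_u)}\le
\begin{cases}1+1/\sqrt5,&\text{if }(n_e,n_s)=(1,2),\\ 4/3,&\text{otherwise.}\end{cases}
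\]
Both constants are best possible, the second already for $c=0$.
\end{thm}

\begin{proof}
Write $T=\mu_e$. Every customer who joins has nonnegative expected net benefit, and $c\ge0$. By Little's law,
\begin{equation}\label{surplus}
\nu T\ge\sum_nn\pi_n=\sum_{n\ge1}P_n .
\end{equation}

\emph{Case I: $K\ge2$.} With $\rho=e^{2x}$ we have $T_m=e^x\sinh(mx)/\sinh((m+1)x)$. Since $\sinh(x)/x$ increases with $|x|$, for $m>K$ we get
\[
\frac{T_m}{T_K}=1+\frac{\sinh x}{\sinh Kx}\cdot\frac{\sinh(m-K)x}{\sinh(m+1)x}\le1+\frac{m-K}{K(m+1)} ,
\]
where the case $\rho=1$ follows by continuity. In particular $T<T_\infty\le(1+1/K)\mu_o$, which settles $K\ge3$.

Let $K=2$ and suppose that $T>\frac43T_2$. The last display gives $T>T_8$. Also $\rho>T$ gives $3\rho^2>1+\rho$, so $\rho>3/4$. Now $\pi_n/T\le\rho^n/(\rho+\dots+\rho^8)$ for $n\ge1$. So the queue length, given that it is positive, stochastically dominates the distribution on $\{1,\dots,8\}$ with weights $\rho^n$, and hence the one with weights $(3/4)^n$. The latter has mean $4-8\cdot3^8/(4^8-3^8)>3>\nu$. This contradicts \eqref{surplus}.

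\emph{Case II: $K=1$.} We may assume that $T>\max(\mu_o,\mu_u)$, so $\mu_u<\rho$. Put $\delta=\nu-1\in(0,1)$ and $u=\max(\rho,\delta)$. Then $\max(\mu_o,\mu_u)=u/(1+u)$. Define $\xi>0$ by $T/\pi_0=u(1+\xi)$. The ratio to be bounded is
\begin{equation}\label{ratio}
1+\frac\xi{1+u(1+\xi)} .
\end{equation}
If $\xi\le\delta$, then $u\ge\xi$ and \eqref{ratio} is at most $1+\xi/(1+\xi+\xi^2)\le4/3$. We show that $\xi\le\delta$ unless $M=2$.

If $M\ge3$, Proposition~\ref{prop:main} gives $V(T)>0$. Hence $\delta\ge P^T_1+P^T_2=2T-\rho\pi_0$, and
\[
(2-\delta)T/\pi_0\le\delta+\rho\le2u\le(2-\delta)(1+\delta)u .
\]
So $\xi\le\delta$. For the remaining values of $M$, note that $P_{M+1}\le\pi_Mz/(1-z)$ implies
\begin{equation}\label{geo}
\sum_{n>M}P_n=\frac{P_{M+1}}{1-z}\ge\frac{P_{M+1}P_M}{\pi_M}.
\end{equation}
If $M=1$, then \eqref{surplus} and \eqref{geo} give $P_2\le\delta\pi_1$. So $T\le(1+\delta)u\pi_0$, and again $\xi\le\delta$.

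If $M=2$, they give $\delta T\ge P_2^2/\pi_2$. Since $P_2=T-\pi_1\ge u\xi\pi_0$ and $\pi_2\le u^2\pi_0$, we get $\xi^2\le\delta u(1+\xi)$. Using $\delta\le1$ and $\delta\le u$ in turn,
\[
\frac{1+u(1+\xi)}\xi\ge\frac1\xi+\max\big(\xi,\sqrt{1+\xi}\big).
\]
Let $\varphi=(1+\sqrt5)/2$. On $(0,\varphi]$ the right side is $1/\xi+\sqrt{1+\xi}$, which decreases because $\xi^4\le(1+\xi)^2<4(1+\xi)$. On $[\varphi,\infty)$ it is $1/\xi+\xi$, which increases. Its minimum is $1/\varphi+\varphi=\sqrt5$, so \eqref{ratio} is at most $1+1/\sqrt5$.

\emph{Sharpness.} Take $\rho=1$ and let $\nu\uparrow2$. Then $\max(\mu_o,\mu_u)=1/2$, and $\sup\mu_e\ge T^*$ by Theorem~\ref{thm:opt}. For $c=0$, formula \eqref{closed} gives $T^*=\nu/(1+\nu)\to2/3$. For $c=2-\nu$ we have $M=2$ and $\varepsilon=0$. With $b=1$ and $y=1/(1-w)$,
\[
T=\frac{1+y}{2+y},\qquad V(T)=\nu-1-\frac{1+y^2}{2+y}.
\]
The root $y$ of $V$ tends to $\varphi$, so $2T^*\to2(1+\varphi)/(2+\varphi)=1+1/\sqrt5$.
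\end{proof}

\subsection{Periodic announcements}

For $c=0$, Theorem~\ref{thm:opt} identifies Poisson announcements as the best limit of exponential alternation. Suppose instead that positions are announced every $\tau$ time units, with a uniformly distributed phase that arriving customers do not know. As before, customers make decisions only on arrival and when they see their positions, and they renege from positions beyond $K$.

\begin{thm}\label{thm:per}
Let $c=0$ and $\rho>1-1/\nu$. There is a period $\tau$ for which joining with probability $1$ is an equilibrium and the throughput exceeds $T^*=\sup_{\theta,\zeta}\mu_e$.
\end{thm}

\begin{proof}
Let everyone join, and let $N(t)$ be the queue length in the periodic steady state, with an announcement at time $0$. Let $\pi_n$, $P_n$ and $T=T(\tau)$ denote time averages. Level crossing gives $\pi_n=\rho\pi_{n-1}$ for $n\le K$. So $\pi$ and $\pi^T$ agree on $\{0,\dots,K\}$, and $P_{K+1}/P_K=w$.

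Let $Q_n(t)=\Pr[N(t)\ge n]$, continued beyond $\tau$ by suppressing later announcements. For $n>K$,
\[
Q_n'=\rho Q_{n-1}-(1+\rho)Q_n+Q_{n+1},\qquad Q_n(0)=0 .
\]
Taking Laplace transforms and using boundedness in $n$ gives $Q_{K+j}=Q_K*\beta^{*j}$, where $\beta$ is $\rho$ times the M/M/1 busy period density. Put $H(t)=\int_0^tQ_K(x)\,dx$, with $H=0$ for $t\le0$. Then
\[
\tau P_K=H(\tau),\qquad\tau P_{K+j}=\int_0^\infty H(\tau-x)\beta^{*j}(x)\,dx\quad(j\ge1).
\]
We show in the Appendix that $H$ is log-concave on $(0,\tau]$. Hence
\[
H(\tau-x-x')H(\tau)\le H(\tau-x)H(\tau-x'),\qquad x,x'\ge0,
\]
strictly if $x,x'<\tau<x+x'$. Integrating against $\beta^{*j}(x)\beta(x')$ gives $P_{K+j+1}<wP_{K+j}$ for $j\ge1$. So $\pi$ has a smaller mean than $\pi^T$. The expected net benefit of joining is therefore
\[
\frac1\rho\Big(\nu T-\sum_nn\pi_n\Big)>V(T).
\]

This benefit and $T(\tau)$ are continuous in $\tau$, since the chain embedded just after announcements is finite and irreducible. As $\tau\to0$, we have $1-\pi_0S_K=P_{K+1}\le\rho\tau$, so $T(\tau)\to T_K$. As $\tau\to\infty$, comparison with an M/M/1 queue that starts empty gives $T(\tau)\to T_\infty$. Since $T_K<T^*<T_\infty$, there is a largest $\tau_0$ with $T(\tau_0)=T^*$. At $\tau_0$ the benefit exceeds $V(T^*)=0$. Any slightly larger $\tau$ has the required properties.
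\end{proof}

\section{Summary and conclusions}\label{sec:end}

In the model of \cite{DEL}, alternation never yields less throughput than both classical queues. Its gain over the better one is at most about $45\%$, and at most one third under a full refund. Unless $n_s=n_e+1$, the search over two switching rates reduces to one monotone equation, and observable periods can be made as short as is practical. When $n_s=n_e+1$, finite rates can achieve more than the limiting models.

Three problems remain open. We have not computed the optimal rates when $n_s=n_e+1$. We do not know whether periodic announcements are optimal, under a full refund, among all schedules that are independent of the queue. Finally, the corresponding questions for social welfare are not addressed by our comparison.

\appendix
\section{Log-concavity of the function $H$}

We use two classical facts.
\begin{itemize}
\item[(a)] In a birth--death process, the return probabilities $p_{nn}(t)$ and the density of the passage time from $n-1$ to $n$ are completely monotone, and hence nonincreasing \cite{Ke}.
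\item[(b)] A convolution of distributions with log-concave survival functions has a log-concave survival function \cite{BMP}. By reflection, the same holds for distribution functions of bounded random variables.
\end{itemize}

Just after the announcement at time $0$ we have $N(0)\le K$. Let $\Phi_1$ be the distribution function of the first time $t\ge0$ at which $N(t)=K$. Put
\[
\Phi_2(t)=\int_0^tp_{KK}(x)\,dx,\qquad\Phi_3(t)=1+\rho\int_0^t\bar B(x)\,dx ,
\]
where $p_{KK}$ refers to the ordinary M/M/1 queue and $\bar B$ is the survival function of its busy period. All three functions are taken to be $0$ for $t<0$.

Conditioning on the first visit to $K$ gives
\[
\Pr[N(t)=K]=\int_{[0,t]}p_{KK}(t-x)\,d\Phi_1(x).
\]
Conditioning on the last visit to $K$ gives
\[
Q_K(t)=\Pr[N(t)=K]+\rho\int_0^t\Pr[N(x)=K]\,\bar B(t-x)\,dx .
\]
So $H$ is the Stieltjes convolution of $\Phi_1$, $\Phi_2$ and $\Phi_3$.

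Each factor is concave on $[0,\infty)$. This is clear for $\Phi_3$ and follows from (a) for $\Phi_2$. For $\Phi_1$, let $\psi$ be the density of the passage time from $K-1$ to $K$. Announcements have no effect below $K$. Conditioning on the last transition from $K$ to $K-1$ before time $0$, we find that $\Phi_1$ has density
\[
\int_0^\infty\Pr[N(-x)=K]\,\psi(x+t)\,dx,\qquad t>0,
\]
which is nonincreasing by (a).

Now replace each $\Phi_i(t)$ by $\Phi_i(\min(t,\tau))/\Phi_i(\tau)$. This changes $H$ on $[0,\tau]$ only by a constant factor. The new functions are distribution functions of bounded random variables. They are concave on $[0,\infty)$, and hence log-concave. By (b), $H$ is log-concave on $(0,\tau]$. \qed

\end{document}
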